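# Signaling Limits of Interference Pricing for Multicell Coordinated Beamforming at High Accuracy

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider a downlink network of $M$ base stations (BSs), each with $K$ antennas and $N$ single-antenna users, in which each BS knows only its own outgoing channels. We ask how many bits must be exchanged to bring the weighted sum-rate within $\epsilon$ of its global optimum, when the network is fixed, $\epsilon\to0$, and computation is unrestricted. Let $L=\frac12\log_2(1/\epsilon)$. For almost every channel, a quantized pricing algorithm succeeds with $MNL+O(\sqrt L)$ bits if users can measure their signal and interference, and with $M^2NL+O(\sqrt L)$ bits over the backhaul alone. For $M\ge3$ and $K>N$, no protocol improves either leading term on the channels whose optimum serves every user and has positive power prices. When $N=1$ and $K\ge M$, this covers almost every channel. For $M\ge3$, $K>N$, Rayleigh fading and vanishing failure probability, limiting the backhaul exchange to $r$ rounds raises the coefficient $M^2N$ by $\Theta(1/r)$.**

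***Index Terms*—Backhaul, base station coordination, beamforming, communication complexity, interference equilibrium.**

## I. Introduction

Coordinated beamforming controls inter-cell interference without sharing user data. The base stations (BSs) must still exchange channel-dependent information, since the best beam in one cell depends on the channels of all the others. Distributed algorithms are therefore compared by their signaling load as well as by their sum-rate.

Escudero Garzás, Hong, Garcia and García-Armada [1] approach weighted sum-rate maximization (WSRM) through Lindahl's pricing of externalities. Each user places a price on interference, and each BS pays for the interference it causes. The resulting *interference equilibria* are KKT points. The main advantage reported in [1] is informational: in simulations, the pricing algorithm exchanges less than competing algorithms. This leaves open how much further the exchange can be reduced.

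Economics suggests an answer. In convex economies, competitive and Lindahl prices use message spaces of minimal dimension [2], [3]. Without convexity, no finite dimension need suffice [4]. WSRM is nonconvex and NP-hard [5], so it is not clear which of these situations applies.

In this paper we determine the leading term of the number of bits needed at high accuracy. For almost every channel, a coarse channel exchange followed by price updates reaches the global optimum, and the price updates account for the whole leading term. With at least three cells and more antennas than users per cell, no other messages do better on channels whose optimum serves all users with positive power prices.

Section II reviews earlier work and lists our results. Section III gives the model, and Section IV rewrites the problem in terms of prices. Section V presents the algorithm, Section VI proves the lower bounds, and Section VII concludes.

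## II. Literature Review and Summary of Contributions

Interference pricing was developed for power control in [6] and applied to multicell beamforming in [1], [7]. Other schemes exchange one interference level for each interfering BS and user [8], [9]. These works give messages that suffice. We are not aware of a matching converse for the sum-rate problem.

Lower bounds on real-valued messages follow from dimension and rank arguments [2], [3], [10]. Nisan and Segal [11] show that finding an efficient allocation requires revealing supporting prices, and Cummings *et al.* [12] study the length of a message broadcast by an omniscient coordinator. The closest result to ours is that of Tsitsiklis and Luo [13]: two processors need $\Omega(n\log(1/\epsilon))$ bits, in the worst case, to minimize a sum of two private convex functions of $n$ variables. That bound lets the functions be chosen freely. Here they are generated by physical channels, the problem is nonconvex, and we seek the exact constant at typical channels.

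Several of our tools are known. The price representation in Section IV is a form of uplink–downlink duality [14], [15]. Proposition 1(i) is the tangent bound in the interference that also underlies [16]. The algorithm combines differential quantization [13], [17] with a Newton step built from approximate data, in the spirit of [18]. The resampling argument for rounds is a continuous relative of round elimination [19].

With $L=\frac12\log_2(1/\epsilon)$, our contributions are as follows.

i) *Achievability.* For almost every channel, sum-rate loss $\epsilon$ is reached with $MNL+O(\sqrt L)$ bits when users measure their signal and interference, and with $M^2NL+O(\sqrt L)$ bits otherwise (Theorem 1). The leading terms do not depend on $K$.

ii) *Strong converse.* For $M\ge3$ and $K>N$, protocols with smaller leading terms fail with probability tending to one on the channels whose optimum has all prices positive (Theorem 2). In particular, one price per user cannot be compressed there, even by an omniscient encoder.

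iii) *Rounds.* For $M\ge3$, $K>N$, a positive continuous channel density and vanishing failure probability, the best coefficient of $r$-round backhaul protocols is $M^2N+\Theta(1/r)$ (Theorem 3). The optimal coefficient thus requires an unbounded number of iterations.

**Table I. Coefficient of $L$ in the total number of bits**

| Scheme | General | 14-cell network of [1] ($N=1$, $K=2$) |
|---|---|---|
| Quantizing every channel coefficient | $2KM^2N$ | 784 |
| Pricing, backhaul only | $M^2N$ | 196 |
| Pricing, measured interference | $MN$ | 14 |

*Notation:* Rates use $\ln$, and $\log$ is to base 2. Complex vectors are treated as real vectors when we take derivatives and ranks. The operator $\nabla$ acts on the price vector unless a subscript says otherwise, and $|E|$ is Lebesgue measure. The constants $C,c>0$, and those in $O(\cdot)$, may depend on the network and the channel under discussion but not on $\epsilon$. We put $\delta=\sqrt\epsilon$, so that $L=\log(1/\delta)$.

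## III. System Model and Problem Formulation

### A. Interference Equilibrium

There are $n=MN$ users. BS $m$ serves the set $\mathcal N_m$, and $m(k)$ is the BS of user $k$. The channel from BS $m$ to user $k$ is $\mathbf g_{km}\in\mathbb C^K$, and $\mathbf h_k=\mathbf g_{k,m(k)}$. BS $m$ knows $\theta_m=(\mathbf g_{1m},\dots,\mathbf g_{nm})$, and $\theta=(\theta_1,\dots,\theta_M)$. The weights $\alpha_k>0$ are public.

Noise powers and power budgets are normalized to one. Beams $\mathbf w=(\mathbf w_k)$ are feasible if $P_m=\sum_{k\in\mathcal N_m}\|\mathbf w_k\|^2\le1$ for all $m$. We always rotate them so that $\mathbf h_k^H\mathbf w_k\ge0$. Define

$$S_k=|\mathbf h_k^H\mathbf w_k|^2,\qquad I_k=1+\sum_{j\ne k}|\mathbf g_{k,m(j)}^H\mathbf w_j|^2,\qquad Y_k=S_k+I_k .$$

The weighted sum-rate is $R(\mathbf w)=\sum_k\alpha_k\ln(1+S_k/I_k)$. Its maximum is $V(\theta)$, and $V(\theta)-R(\mathbf w)$ is the *loss*. The interference price of user $k$ is

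$$T_k=\frac{\alpha_kS_k}{I_kY_k}. \tag{1}$$

For interference prices $\mathbf T$ and power prices $\boldsymbol\lambda$, let

$$\mathbf Q_k=\lambda_{m(k)}\mathbf I+\sum_{j\ne k}T_j\,\mathbf g_{j,m(k)}\mathbf g_{j,m(k)}^H .$$

*Definition 1:* Feasible beams $\mathbf w$, their prices (1), and $\boldsymbol\lambda\ge0$ form an *interference equilibrium* if, for all $k$ and $m$,

$$\mathbf Q_k\succeq\frac{\alpha_k}{Y_k}\mathbf h_k\mathbf h_k^H,\qquad \mathbf Q_k\mathbf w_k=\frac{\alpha_k}{Y_k}\mathbf h_k\mathbf h_k^H\mathbf w_k,\qquad \lambda_m(1-P_m)=0. \tag{2}$$

The equilibrium is *fully loaded* if every $T_k$ and every $\lambda_m$ is positive.

As in [1], conditions (2) are the KKT conditions of the problem in transmit covariances. Every optimal $\mathbf w$ is an equilibrium. Indeed, replacing a covariance $\mathbf W$ by $\mathbf W\mathbf h\mathbf h^H\mathbf W/(\mathbf h^H\mathbf W\mathbf h)\preceq\mathbf W$, or by zero if the denominator vanishes, preserves the signal and increases neither interference nor power. Optimal beams are therefore optimal among covariances.

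### B. Signaling Protocols

A *backhaul protocol* proceeds in rounds. In each round, every BS broadcasts a binary word that depends on $\theta_m$, the earlier rounds and shared random coins. The word belongs to a prefix-free code determined by the earlier rounds and the coins. At the end, each BS chooses feasible beams from $\theta_m$, the coins and the transcript. Point-to-point links, and a central unit with no channel knowledge of its own, can be simulated in this model. Our lower bounds apply to them as well.

In [1], users also measure their interference. In a *measurement protocol*, the BSs may transmit tentative beams between rounds. Each user then observes $S_k$ and $I_k$ exactly and may broadcast a binary word. The BSs learn the measurements only through these words, and all broadcast bits are counted.

A protocol *succeeds* if its loss is at most $\epsilon$.

## IV. Price Representation of the Problem

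### A. The Price Potential

For $\mathbf T,\boldsymbol\lambda\ge0$ with all $\mathbf Q_k\succ0$, put $\beta_k=\mathbf h_k^H\mathbf Q_k^{-1}\mathbf h_k$, $\sigma_k=T_k\beta_k$, and

$$\mathbf w_k=\sqrt{\frac{\alpha_kT_k}{1+\sigma_k}}\;\mathbf Q_k^{-1}\mathbf h_k,\qquad I_k^0=\frac{\alpha_k\beta_k}{1+\sigma_k},\qquad \Psi_m=\sum_{k\in\mathcal N_m}\alpha_k\ln(1+\sigma_k). \tag{3}$$

These beams have $S_k=\sigma_kI_k^0$. For $T_k>0$, the number $I_k^0$ is the interference level at which user $k$ would announce the price $T_k$. Differentiation gives

$$\frac{\partial\Psi_m}{\partial\lambda_m}=-P_m,\qquad \frac{\partial\Psi_m}{\partial T_k}=\mathbb 1\{k\in\mathcal N_m\}I_k^0-\sum_{j\in\mathcal N_m\setminus\{k\}}|\mathbf g_{km}^H\mathbf w_j|^2. \tag{4}$$

By Cauchy–Schwarz, $(\partial_\lambda\beta_k)^2\le\frac12\beta_k\partial_\lambda^2\beta_k$. Hence $\partial^2\Psi_m/\partial\lambda_m^2>0$ whenever some $\sigma_k$ in cell $m$ is positive, and $P_m$ then decreases strictly with $\lambda_m$.

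Let $\lambda_m(\mathbf T)$ be the smallest $\lambda_m\ge0$ with $P_m\le1$, and let $\mathbf w(\mathbf T)$ be the corresponding beams (3). Define

$$\phi_m(\mathbf T;\theta_m)=\Psi_m+\lambda_m\ \text{ at }\lambda_m=\lambda_m(\mathbf T),\qquad \phi=\sum_m\phi_m-\sum_kT_k .$$

BS $m$ can compute $\phi_m$ and its own beams from $\mathbf T$ and $\theta_m$. By (4), wherever $\lambda_m(\mathbf T)$ is smooth,

$$\partial\phi/\partial T_k=I_k^0-I_k(\mathbf w(\mathbf T)). \tag{5}$$

*Proposition 1:* Wherever the quantities above are defined:

(i) $R(\mathbf w(\mathbf T))\ge\phi(\mathbf T)$.

(ii) An equilibrium with all $\mathbf Q_k\succ0$ has $\boldsymbol\lambda=\boldsymbol\lambda(\mathbf T)$, $\mathbf w=\mathbf w(\mathbf T)$ and $R(\mathbf w)=\phi(\mathbf T)$. Users with $T_k>0$ satisfy $\alpha_k\beta_k=Y_k$ and $I_k=I_k^0$.

(iii) Let $\mathbf w$ be feasible with prices $\mathbf T>0$, and take $\boldsymbol\lambda=\boldsymbol\lambda(\mathbf T)$. Put $s_k=S_k/I_k$ and $\mathbf x_k=\mathbf w_k-(\sqrt{S_k}/\beta_k)\mathbf Q_k^{-1}\mathbf h_k$. Then

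$$\phi(\mathbf T)-R(\mathbf w)\ge\sum_k\alpha_kD(\sigma_k,s_k)+\sum_k\mathbf x_k^H\mathbf Q_k\mathbf x_k, \tag{6}$$

where $D(\sigma,s)=\ln\frac{1+\sigma}{1+s}+\frac{s}{1+s}\left(\frac s\sigma-1\right)$.

*Proof:* See Appendix A. ■

### B. Regular Channels

*Proposition 2:* Almost every $\theta$ has the following properties. It has finitely many equilibria, all with $\mathbf Q_k\succ0$, and exactly one is optimal. Near each equilibrium, with $\mathbf T$ restricted to its support, $\phi_m$ and $\mathbf w(\mathbf T)$ are analytic in $(\mathbf T,\theta)$. At the equilibrium, $\nabla\phi=0$ and $\nabla^2\phi$ is nonsingular, so the prices continue to an analytic branch.

For $\theta'$ near $\theta$, every equilibrium lies on one of these branches and has the same positive entries of $\mathbf T$ and $\boldsymbol\lambda$. The optimal equilibrium lies on the optimal branch.

*Proof:* See Appendix B. ■

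We call such channels *regular*, and denote the optimal branch by $\mathbf T^*(\theta)$ and $\mathbf w^*(\theta)$.

## V. Quantized Interference Pricing Algorithm

The algorithm uses a coarse description of the channels to select the correct branch and to approximate the Hessian. All further accuracy comes from price updates. Fix a number of rounds $1\le r\le\sqrt L$, and put $b=\lceil(L+\sqrt L)/r\rceil$ and $\eta=2^{-b}$.

---

**Algorithm 1** Quantized interference pricing

1) **Coarse exchange.** Each BS rounds the real coordinates of $\theta_m$ to multiples of $\eta/b$ and broadcasts the result $\hat\theta_m$. All BSs compute the optimal prices $\mathbf T^1$ for $\hat\theta$, and restrict later price vectors to the support of $\mathbf T^1$. They set $\mathbf H_m=\nabla^2\phi_m(\mathbf T^1;\hat\theta_m)$, $\mathbf H=\sum_m\mathbf H_m$ and $\mathbf v_m^1=\nabla\phi_m(\mathbf T^1;\hat\theta_m)$.

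2) **Price updates.** For $i=1,\dots,r-1$, form $\mathbf u^i$ in one of the two ways below and set $\mathbf T^{i+1}=\mathbf T^i-\mathbf H^{-1}\mathbf u^i$.
   - *Backhaul version.* BS $m$ rounds $\nabla\phi_m(\mathbf T^i;\theta_m)-\mathbf v_m^i$ to multiples of $\eta^{i+1}$ and broadcasts it. Adding $\mathbf v_m^i$ gives $\mathbf u_m^i$. Put $\mathbf u^i=\sum_m\mathbf u_m^i-\mathbf 1$ and $\mathbf v_m^{i+1}=\mathbf u_m^i+\mathbf H_m(\mathbf T^{i+1}-\mathbf T^i)$.
   - *Measurement version.* The BSs transmit $\mathbf w(\mathbf T^i)$. Each user in the support computes $I_k^0$ from $S_k$ and $T_k^i$. It rounds $I_k^0-I_k$ to a multiple of $\eta^{i+1}$ and broadcasts it as $u_k^i$.

3) **Output** $\mathbf w(\mathbf T^r)$. If any step is undefined, use zero beams.

---

Each integer is sent as its remainder modulo $2^b$, followed by its quotient in a self-delimiting code of logarithmic length. Step 1 solves a nonconvex problem globally, so we make no claim about running time.

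*Theorem 1:* For all $M,N,K$ and almost every $\theta$, both versions succeed once $\epsilon$ is small enough. In the backhaul version, each BS sends at most

$$n\Big(1+\frac{2K-1}{r}\Big)L+O(\sqrt L) \tag{7}$$

bits. With $r=\lfloor\sqrt L\rfloor$, the total is at most $M^2NL+O(\sqrt L)$ for the backhaul version and $MNL+O(\sqrt L)$ for the measurement version.

*Proof:* Let $\theta$ be regular, and note that $b\ge\sqrt L\to\infty$. By Proposition 2, $\mathbf T^1=\mathbf T^*(\hat\theta)$ eventually has the correct support. Write $e_i=\|\mathbf T^i-\mathbf T^*(\theta)\|$, so that $e_1=O(\eta/b)$.

In both versions, $\mathbf u^i=\nabla\phi(\mathbf T^i;\theta)+O(\eta^{i+1})$; for the measurement version this is (5). While $e_i=O(\eta/b)$, the Hessians of $\phi$ between $\mathbf T^i$ and $\mathbf T^*$ are within $O(\eta/b)$ of $\mathbf H$. Therefore

$$e_{i+1}\le C(\eta/b)\,e_i+C\eta^{i+1}.$$

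For large $b$, induction gives $e_i=O(\eta^i)$ uniformly in $i$, which also maintains $e_i=O(\eta/b)$. By Proposition 1, the loss is at most

$$\phi(\mathbf T^*)-\phi(\mathbf T^r)=O(\eta^{2r})=O(\epsilon\,4^{-\sqrt L}),$$

and this is eventually below $\epsilon$.

Step 1 costs each BS $2Kn(b+O(\log b))$ bits. The prediction $\mathbf v_m^1$ has error $O(\eta)$, and $\mathbf v_m^{i+1}$ has error $O(\eta^{i+1})+O(\eta/b)\|\mathbf T^{i+1}-\mathbf T^i\|=O(\eta^{i+1})$. Also $\nabla\phi(\mathbf T^i)=O(\eta^i)$. Thus every number rounded at update $i$ is $O(\eta^i)$ and costs $b+O(1)$ bits. An update involves at most $n$ numbers per BS in the backhaul version, and at most $n$ in total in the measurement version. Summing over the rounds proves the claims. ■

By (4), the $n$ numbers sent by a BS have a direct meaning. They describe the interference it causes to the $(M-1)N$ outside users, and the inter-cell interference that each of its own $N$ users expects at the current prices.

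## VI. Lower Bounds on the Information Exchange

### A. Sensitivity of the Equilibrium

Let $\mathbf w_{-m}$ denote the beams of all BSs other than $m$. The next proposition is the main step of the converse.

*Proposition 3:* Let $M\ge3$ and $K>N$. For almost every $\theta$, the following hold at every fully loaded equilibrium.

- **(R1)** For every $m$, the map $\theta_m\mapsto\nabla\phi_m(\mathbf T;\theta_m)$ has rank $n$.
- **(R2)** For every $m$, the map $\mathbf T\mapsto\mathbf w_{-m}(\mathbf T)$ has an injective differential.
- **(R3)** For every $\mathbf d\in\mathbb R^n\setminus\{0\}$ and any two BSs, at least one of the two, say $m$, is such that $\theta_m\mapsto(\nabla\phi_m,\nabla^2\phi_m\,\mathbf d)$ has rank at least $n+1$.

*Proof:* See Appendix C. ■

Thus each BS can move the price vector in every direction, and every such move changes the beams of the other BSs.

Let $\mathcal F$ be the set of channels whose optimal equilibria are fully loaded.

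*Proposition 4:* (i) If $N=1$ and $K\ge M$, then for almost every $\theta$ all equilibria are fully loaded. (ii) If $K\ge MN$, then for almost every $\theta$ we have $\sqrt\rho\,\theta\in\mathcal F$ for all large $\rho$. (iii) If $K\ge N$, then $\mathcal F$ has nonempty interior.

*Proof:* See Appendix B. ■

*Lemma 1:* Let $\theta^\circ\in\mathcal F$ be regular. For $\theta$ near $\theta^\circ$ and small $\epsilon$, all feasible beams with loss at most $\epsilon$ satisfy $\|\mathbf w-\mathbf w^*(\theta)\|\le C\delta$.

*Proof:* By compactness and uniqueness, $\mathbf w$ lies in a small neighborhood of $\mathbf w^*(\theta^\circ)$, so its prices $\mathbf T$ are near $\mathbf T^*$. By Propositions 1 and 2, $\mathbf T^*$ is a nondegenerate maximum of $\phi$, so $V-\phi(\mathbf T)\ge c\|\mathbf T-\mathbf T^*\|^2$.

At $\sigma=s$, both $D$ and $\partial_\sigma D$ vanish, and $\partial_\sigma^2D=\frac{2}{s(1+s)}-\frac1{(1+s)^2}>0$. Hence (6) shows that $\mathbf T-\mathbf T^*$, $\sigma_k-s_k$ and $\mathbf x_k$ are all $O(\delta)$. By (1), $S_k=\alpha_ks_k^2/((1+s_k)T_k)$, so $S_k$ is also within $O(\delta)$ of its optimal value. The claim now follows from $\mathbf w_k=\mathbf x_k+(\sqrt{S_k}/\beta_k)\mathbf Q_k^{-1}\mathbf h_k$. ■

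We use the following consequence of the inverse function theorem.

*Fact 1:* Let a $C^1$ map into $\mathbb R^p$ have rank $p$ at a point. On a small box around that point, the preimage of a product of intervals has measure at most $C$ times the product of their lengths. The same constant works for all sufficiently $C^1$-close maps.

### B. Number of Bits

*Theorem 2:* Let $M\ge3$ and $K>N$, and let $\theta$ have any probability density. Let $a(\epsilon)\to\infty$ as $\epsilon\to0$. For every family of protocols indexed by $\epsilon$, the following probabilities tend to zero.

(a) For measurement protocols, the probability that $\theta\in\mathcal F$, the protocol succeeds, and at most $MNL-a(\epsilon)$ bits are sent in total. This remains true if the bits are chosen by an encoder that knows $\theta$.

(b) For backhaul protocols, the probability that $\theta\in\mathcal F$, the protocol succeeds, and *some* BS sends at most $MNL-a(\epsilon)$ bits.

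If $N=1$ and $K\ge M$, then $\mathcal F$ has probability one. In that case (a) and (b) also hold when success only means ending within distance $\delta$ of some equilibrium, optimal or not.

*Proof:* Fix a regular $\theta^\circ\in\mathcal F$ satisfying Proposition 3, and a small box $\Theta=\prod_m\Theta_m$ around it. Implicit differentiation of $\nabla\phi=0$ gives

$$\frac{\partial\mathbf w^*_{-m}}{\partial\theta_m}=-\frac{\partial\mathbf w_{-m}}{\partial\mathbf T}\,(\nabla^2\phi)^{-1}\,\frac{\partial\nabla\phi_m}{\partial\theta_m}.$$

This matrix has rank $n$ by (R1) and (R2). Fix the coins and $\theta_{-m}$. By Lemma 1 and Fact 1, any one output $\mathbf w_{-m}$ is compatible with success only on a set of $\theta_m\in\Theta_m$ of measure at most $C\delta^n$.

In (a), the output $\mathbf w_{-m}$ is a function of the transcript. In (b), it is a function of the bits sent by BS $m$, because these determine all other messages. There are fewer than $2^{B+1}$ strings of length at most $B$. Taking $B=nL-a(\epsilon)$ and integrating over $\theta_{-m}$, each event has measure $O(2^{-a(\epsilon)})$ in $\Theta$. In (b) we also take a union over $m$.

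The bound is uniform in the coins, so by absolute continuity the probability within $\Theta$ tends to zero. Countably many such boxes cover almost all of $\mathcal F$, which proves (a) and (b).

For the last statement, Propositions 2 and 4(i) give finitely many fully loaded branches. Apply the same count to each branch, using the distance assumption in place of Lemma 1. ■

Statement (b) gives a total of $M^2NL$ bits to first order, so both totals in Theorem 1 are optimal on $\mathcal F$. On these channels, the interference measurements assumed in [1] are worth a factor of exactly $M$ in the leading term.

### C. Number of Rounds

Let $D_r$ be the infimum of all $d$ for which some family of $r$-round backhaul protocols always sends at most $dL$ bits in total and fails with probability tending to zero.

*Theorem 3:* Let $M\ge3$ and $K>N$, and let $\theta$ have a positive continuous density, as under Rayleigh fading. For every fixed $r\ge1$,

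$$M^2N+\frac1r\;\le\;D_r\;\le\;M^2N+\frac{(2K-1)M^2N}{r}.$$

*Proof:* For the upper bound, use (7) and stop Algorithm 1 if it would exceed its budget. The lower bound is proved in Appendix D. ■

The idea of the lower bound is that some round must improve the accuracy of the prices by a factor $\delta^{1/r}$. A BS speaking in that round does not yet know the prices accurately. Its message must therefore describe $\nabla\phi_m$ at more than one price vector, which reveals second derivatives.

## VII. Conclusion

For almost every channel, quantized pricing reaches the global optimum at high accuracy with one number per user if interference is measured, and with $MN$ numbers per BS otherwise. For $M\ge3$ and $K>N$, these counts cannot be reduced on fully loaded channels, and no backhaul protocol with a bounded number of rounds attains the second count with vanishing failure probability under Rayleigh fading.

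The results are asymptotic in the accuracy, and their constants depend on the channel. The converse does not cover two cells, $K\le N$, or channels whose optimum is not fully loaded. The coefficient of $1/r$ in Theorem 3 also remains open.

## Appendix A: Proof of Proposition 1

For any beams and any $\mathbf T,\boldsymbol\lambda$,

$$\sum_kT_kI_k=\sum_kT_k+\sum_k\mathbf w_k^H\mathbf Q_k\mathbf w_k-\sum_m\lambda_mP_m. \tag{8}$$

(i) For the beams $\mathbf w(\mathbf T)$, convexity in $I_k$ gives

$$\alpha_k\ln(1+S_k/I_k)\ge\alpha_k\ln(1+\sigma_k)-T_k(I_k-I_k^0).$$

Sum over $k$ and apply (8), with $\mathbf w_k^H\mathbf Q_k\mathbf w_k=T_kI_k^0$ and $\lambda_mP_m=\lambda_m$.

(ii) If $\mathbf w_k\ne0$, then (2) gives $S_k>0$, $\mathbf w_k\propto\mathbf Q_k^{-1}\mathbf h_k$ and $\alpha_k\beta_k=Y_k$. By (1), $\sigma_k=S_k/I_k$. Hence $I_k=I_k^0$ and $\mathbf w_k$ equals (3). If $\mathbf w_k=0$, then $T_k=0$ and (3) holds again. Complementary slackness and monotonicity of $P_m$ give $\boldsymbol\lambda=\boldsymbol\lambda(\mathbf T)$. The inequalities in (i) are then equalities.

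(iii) By (1), $T_kI_k=\alpha_ks_k/(1+s_k)$. Since $\mathbf h_k^H\mathbf x_k=0$,

$$\mathbf w_k^H\mathbf Q_k\mathbf w_k=\frac{S_k}{\beta_k}+\mathbf x_k^H\mathbf Q_k\mathbf x_k=\frac{\alpha_ks_k^2}{(1+s_k)\sigma_k}+\mathbf x_k^H\mathbf Q_k\mathbf x_k .$$

By (8) and $P_m\le1$, we have $\sum_m\lambda_m-\sum_kT_k\ge\sum_k(\mathbf w_k^H\mathbf Q_k\mathbf w_k-T_kI_k)$. Substituting this into $\phi-R$ gives (6). ■

## Appendix B: Proofs of Propositions 2 and 4

*Proof of Proposition 2:* Allow arbitrary noise powers $c_k>0$ and budgets $\bar p_m>0$. Replacing $\mathbf g_{km}$ by $\mathbf g_{km}\sqrt{\bar p_m/c_k}$ restores the normalization and preserves all the claimed properties. By Fubini's theorem, it suffices to treat almost every $(\theta,\mathbf c,\bar{\mathbf p})$.

*Invertibility.* Almost surely, any $\min(K,n)$ channels leaving one BS are linearly independent. By (2), $\mathbf h_k$ lies in the range of $\mathbf Q_k$. If $\mathbf Q_k$ were singular, its range would be spanned by fewer than $K$ other channels, a contradiction.

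*Nondegeneracy.* Let $\mathcal A$ and $\mathcal B$ be the supports of $\mathbf T$ and $\boldsymbol\lambda$, and let $\Psi=\sum_m\Psi_m$. By (4) and Proposition 1(ii), an equilibrium solves

$$\partial\Psi/\partial T_k=c_k\quad(k\in\mathcal A),\qquad -\partial\Psi/\partial\lambda_m=\bar p_m\quad(m\in\mathcal B). \tag{9}$$

For each of the finitely many pairs $(\mathcal A,\mathcal B)$, equations (9) define a smooth map $(\theta,\mathbf T_{\mathcal A},\boldsymbol\lambda_{\mathcal B})\mapsto(\theta,\mathbf c_{\mathcal A},\bar{\mathbf p}_{\mathcal B})$ between spaces of equal dimension. By Sard's theorem, for almost all data the Hessian of $\Psi$ in $(\mathbf T_{\mathcal A},\boldsymbol\lambda_{\mathcal B})$ is nonsingular at every solution. In particular, the solutions are countable.

*Strictness.* The remaining equilibrium conditions are $\alpha_k\beta_k\le Y_k$ for $k\notin\mathcal A$, and $P_m\le\bar p_m$ for $m\notin\mathcal B$. The corresponding $c_k$ and $\bar p_m$ do not appear in (9). Equality would confine one of them to a countable set, so almost surely these inequalities are strict.

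It follows that, locally, $\lambda_m(\mathbf T)$ is zero for $m\notin\mathcal B$. For $m\in\mathcal B$ it is analytic by the implicit function theorem. The matrix $\nabla^2\phi$ is the Schur complement of the positive $\boldsymbol\lambda$-block in the Hessian of $\Psi$, and is therefore nonsingular.

*Continuation.* Multiplying the second condition in (2) by $\mathbf w_k^H$ gives $\lambda_m\bar p_m\le\sum_{k\in\mathcal N_m}\alpha_k$. Hence any sequence of equilibria of channels tending to $\theta$ has a subsequence converging to an equilibrium of $\theta$. By strictness and Proposition 1(ii), its supports eventually agree with those of the limit. By nondegeneracy, it eventually lies on the branch of the limit. This proves both finiteness and the statement about nearby channels.

*Uniqueness.* $V$ is convex in $\mathbf c$, as a maximum of convex functions, and $-\mathbf T$ is a subgradient for every optimal equilibrium. Thus the optimal $\mathbf T$ is unique for almost every $\mathbf c$. It determines $\boldsymbol\lambda$ and $\mathbf w$. By continuity, its branch remains optimal nearby. ■

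*Proof of Proposition 4:* If $K\ge n$, the sum in $\mathbf Q_k$ has rank below $K$. Then $\mathbf Q_k\succ0$ forces every $\lambda_m>0$. For $N=1$, every beam therefore has unit norm and its user has a positive price, which proves (i).

For (ii), zero-forcing achieves $(\sum_k\alpha_k)\ln\rho-O(1)$. Leaving a user unserved achieves at most $(\sum_k\alpha_k-\min_k\alpha_k)\ln\rho+O(1)$.

For (iii), take zero cross channels and strong orthogonal direct channels. The optimum is water-filling with all users served and all power prices positive. The compactness argument above shows that this persists for nearby channels. ■

## Appendix C: Proof of Proposition 3

*Reduction to one example.* Consider all triples $(\theta,\mathbf T,\boldsymbol\lambda)$ with $\mathbf h_k\ne0$, $\mathbf T>0$ and $\boldsymbol\lambda>0$. They form a connected open set. At each triple, take the budgets to be the powers of the beams (3), and hold them fixed when differentiating. The derivatives in (R1)–(R3) are then analytic functions of the triple.

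Conditions (R1) and (R2) say that certain matrices have full rank. Given (R1), so does (R3). For two BSs $m,m'$, it says that the linear system

$$\partial_{\theta_q}(\nabla^2\phi_q\,\mathbf d)=\boldsymbol\Lambda_q\,\partial_{\theta_q}\nabla\phi_q,\qquad q\in\{m,m'\}, \tag{10}$$

in $(\mathbf d,\boldsymbol\Lambda_m,\boldsymbol\Lambda_{m'})$ has only the zero solution.

If the conditions hold at one triple, they therefore fail only on a null set of triples. The smooth map defined by (9) sends this set to a null set of $(\theta,\mathbf c,\bar{\mathbf p})$, and we normalize as in Appendix B. It remains to exhibit one triple, which need not be an equilibrium.

*The example.* Arrange the cells on a ring, and give user $k$ an index $j(k)\in\{1,\dots,N\}$ within its cell. Let $\mathbf e_1,\dots,\mathbf e_K$ be the standard basis. For small $\zeta>0$, set

$$\mathbf h_k=\mathbf e_{j(k)},\qquad \mathbf g_{km}=\zeta\,(\mathbf e_{j(k)}+\omega_{km}\mathbf e_{N+1})\quad(k\notin\mathcal N_m).$$

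Here $\omega_{km}=1$ for users in cell $m+1$, $\omega_{km}=\sqrt{-1}$ for users in cell $m-1$, and $\omega_{km}=0$ otherwise. Take any $\mathbf T>0$ and unit budgets.

Fix $m$ and drop it from $\omega_{km}$. Let $\mathcal V_j$ be the set of outside users with index $j$. Write $y_k=\ln T_k$ and $f(\mathbf y)=\phi_m(\mathbf T)$. Let $\partial_k$ and $\partial_{\mathbf t}$ be the derivatives in $\mathbf y$ along the $k$th axis and along $\mathbf t$.

At $\zeta=0$, the power price $\lambda>0$ and the powers $p_j>0$ depend only on the prices of the own users, and

$$f=f_0=\min_{\lambda>0}\Big\{\sum_{k\in\mathcal N_m}\alpha_k\ln(1+T_k/\lambda)+\lambda\Big\}.$$

Put $a_k=\alpha_k\sigma_k/(1+\sigma_k)^2$ and $A=\lambda+\sum_{k\in\mathcal N_m}a_k$. In the own coordinates, the Hessian of $f_0$ is $\operatorname{diag}(\mathbf a)-\mathbf a\mathbf a^T/A\succ0$. Moreover,

$$\nu_m(\mathbf t):=\partial_{\mathbf t}\ln\lambda=\frac1A\sum_{k\in\mathcal N_m}a_kt_k,\qquad |\nu_m(\mathbf t)|\le\kappa\max_{k\in\mathcal N_m}|t_k|, \tag{11}$$

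for some $\kappa<1$.

Everything is analytic in $\zeta^2$. Expanding $\mathbf Q_k^{-1}$ gives, together with all derivatives,

$$f=f_0-\zeta^2\sum_{k\notin\mathcal N_m}T_kp_{j(k)}+\zeta^4\Big(f_2+\sum_j\frac{p_j}{\lambda}\Big|\sum_{k\in\mathcal V_j}T_k\omega_k\Big|^2\Big)+O(\zeta^6). \tag{12}$$

The functions $f_0$, $f_2$, $p_j$ and $\lambda$ do not depend on $\boldsymbol\omega$. For the beam with index $j$, the ratio of entry $N+1$ to entry $j$ is

$$-\frac{\zeta^2}{\lambda}\sum_{k\in\mathcal V_j}T_k\omega_k+O(\zeta^4). \tag{13}$$

*Proof of (R1).* Multiplying each $\mathbf g_{km}$ by $e^{\xi_k/2}$ replaces $f(\mathbf y)$ by $f(\mathbf y+\boldsymbol\xi)$. So it suffices that $\nabla_{\mathbf y}^2f$ be nonsingular. Divide its outside rows by $\zeta^2$. By (12), the result tends to a block triangular matrix whose diagonal blocks are the Hessian of $f_0$ and $-\operatorname{diag}(T_kp_{j(k)})$. Both are nonsingular.

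*Proof of (R2).* Suppose a direction $\mathbf t$ leaves the beams of every BS $q\ne m$ unchanged to first order. Differentiate (13) for BS $q$, and separate real and imaginary parts. This gives

$$t_k-\nu_q(\mathbf t)=O(\zeta^2\|\mathbf t\|)$$

for every user $k$ in the two cells adjacent to $q$.

Consider the limit system at $\zeta=0$, and let $\tau_q=\max_{k\in\mathcal N_q}|t_k|$. By (11), $\tau_{q\pm1}\le\kappa\tau_q$ for all $q\ne m$. Since $M\ge3$, two adjacent cells differ from $m$, and their values of $\tau$ must vanish. The zeros then propagate around the ring. The limit system is thus injective, and so is the system for small $\zeta$.

*Proof of (R3).* Suppose (10) holds, and put $t_k=d_k/T_k$. Then any variation of $\theta_m$ that preserves $\nabla_{\mathbf y}f$ to first order also preserves $\nabla_{\mathbf y}^2f\,\mathbf t$.

Take any outside user $l$, and let $j=j(l)$. Choose $k\in\mathcal V_j\setminus\{l\}$ with $|\omega_k|=1$, and vary $\omega_l$ in the direction $\omega_k$. By (12), $f$ changes at rate $\zeta^4F+O(\zeta^6)$, where

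$$F=\frac{2p_jT_l}{\lambda}\operatorname{Re}\Big(\bar\omega_k\sum_{k'\in\mathcal V_j}T_{k'}\omega_{k'}\Big),\qquad \frac{\partial_kF}{T_kp_j}=\frac{2T_l}{\lambda}.$$

Cancel the resulting change of $\nabla_{\mathbf y}f$ by a scaling $\boldsymbol\xi$ as in (R1). The block structure shows that $\boldsymbol\xi$ is $O(\zeta^4)$ on the own users and $O(\zeta^2)$ on the others, with

$$\xi_k=\zeta^2\frac{\partial_kF}{T_kp_j}+O(\zeta^4).$$

Under the combined variation, the $k$th entry of $\nabla_{\mathbf y}^2f\,\mathbf t$ changes at rate

$$\zeta^4\partial_{\mathbf t}\partial_kF-\zeta^2\xi_k\,\partial_{\mathbf t}(T_kp_j)+O(\zeta^6\|\mathbf t\|)=\zeta^4T_kp_j\,\partial_{\mathbf t}\Big(\frac{2T_l}{\lambda}\Big)+O(\zeta^6\|\mathbf t\|).$$

This rate must vanish. Hence $t_l-\nu_m(\mathbf t)=O(\zeta^2\|\mathbf t\|)$ for all $l\notin\mathcal N_m$, and likewise for $m'$.

In the limit system, (11) gives $\tau_{m'}\le\kappa\tau_m$ and $\tau_m\le\kappa\tau_{m'}$. So $\nu_m(\mathbf t)=0$, and then $\mathbf t=0$. For small $\zeta$ we conclude that $\mathbf d=0$, and (R1) gives $\boldsymbol\Lambda_m=\boldsymbol\Lambda_{m'}=0$. ■

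## Appendix D: Proof of the Lower Bound in Theorem 3

By Proposition 4(iii), we can choose a regular $\theta^\circ\in\mathcal F$ satisfying Proposition 3. Take a small closed ball $U$ around $\mathbf T^*(\theta^\circ)$, and a small box $\Theta=\prod_m\Theta_m$ around $\theta^\circ$ with $\mathbf T^*(\Theta)\subset U$.

The density is bounded below on $\Theta$. The failure probability therefore also tends to zero under the uniform law on $\Theta$, which we use from now on. By averaging, we may fix the coins. Constants may now depend on $r$.

*Step 1: Local estimates.* Put $\mathbf z_m(\mathbf T)=\mathbf 1-\sum_{l\ne m}\nabla\phi_l(\mathbf T;\theta_l)$, which depends only on $\theta_{-m}$. For $\mathbf T\in U$,

$$\|\nabla\phi_m(\mathbf T;\theta_m)-\mathbf z_m(\mathbf T)\|=\|\nabla\phi(\mathbf T;\theta)\|\le C\|\mathbf T-\mathbf T^*(\theta)\|. \tag{14}$$

Let $\mathbf T_0\in U$ minimize the distance between $\mathbf w_{-m}(\mathbf T_0)$ and the output of the BSs other than $m$. It is a function of $\theta_{-m}$ and the transcript. By Lemma 1 and (R2), success implies

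$$\|\mathbf T_0-\mathbf T^*(\theta)\|\le C\delta. \tag{15}$$

By (14), (R1) and Fact 1, this confines $\theta_m$ to a set of measure $O(\delta^n)$.

For distinct $\mathbf T_1,\mathbf T_2\in U$, define

$$\mathbf d=\frac{\mathbf T_1-\mathbf T_2}{\|\mathbf T_1-\mathbf T_2\|},\qquad G_m(\theta_m)=\frac{\nabla\phi_m(\mathbf T_1;\theta_m)-\nabla\phi_m(\mathbf T_2;\theta_m)}{\|\mathbf T_1-\mathbf T_2\|}.$$

The map $G_m$ is an average of $\nabla^2\phi_m\,\mathbf d$ over a segment in $U$. Apply (R1), (R3) and Fact 1, and use compactness of the unit sphere. For $U$ and $\Theta$ small enough, we obtain the following. For every $q$, the sphere is covered by sets $\mathcal E_m$, $m\ne q$, such that

$$\big|\{\theta_m\in\Theta_m:\|\nabla\phi_m(\mathbf T_0;\theta_m)-\mathbf u\|\le x,\ \|G_m(\theta_m)-\mathbf v\|\le x'\}\big|\le Cx^nx' \tag{16}$$

whenever $\mathbf d\in\mathcal E_m$, for all $\mathbf T_0\in U$, all vectors $\mathbf u,\mathbf v$ and all $x,x'>0$.

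*Step 2: A round with large progress.* Let $E_m^i\subset\Theta_m$ be the set of channels consistent with the messages of BS $m$ in the first $i$ rounds. Given those rounds, the $\theta_m$ are independent and uniform on the sets $E_m^i$.

Let $X_{q,i}$ be the norm of the change in $\mathbf T^*$ when $\theta_q$ is replaced by an independent uniform sample from $E_q^i$. Put $\gamma_i=(4M)^{-i-1}$, and let $C_1$ be twice the constant in (15). Let $\Delta_i$ be the smallest $x\ge C_1\delta$ such that $\Pr(X_{q,i}>x)\le\gamma_i$ for all $q$.

By (R1) and Fact 1, $\Pr(X_{q,0}\le x)\le Cx^n$, so $\Delta_0\ge c$. After round $r$, the original and resampled channels have the same $\mathbf T_0$ in (15), taken with $m=q$. Each succeeds with probability $1-o(1)$, so $\Delta_r=C_1\delta$ for small $\epsilon$. Hence some $i<r$ satisfies

$$\Delta_{i+1}\le C\delta^{1/r}\Delta_i. \tag{17}$$

For small $\delta$ we have $\Delta_i/2\ge C_1\delta$. By minimality of $\Delta_i$, some $q$ has $\Pr(X_{q,i}>\Delta_i/2)>\gamma_i$.

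*Step 3: Two continuations of that round.* Obtain $\theta'$ from $\theta$ by resampling $\theta_q$ from $E_q^i$. For $m\ne q$, the message of BS $m$ in round $i+1$ is the same under $\theta$ and $\theta'$, and so is the set $E_m^{i+1}$. Draw independent uniform samples $\tilde\theta_m\in E_m^{i+1}$ for $m\ne q$, and put

$$\mathbf T_1=\mathbf T^*(\tilde\theta_{-q},\theta_q),\qquad \mathbf T_2=\mathbf T^*(\tilde\theta_{-q},\theta_q').$$

Replace the coordinates $\theta_m$ by $\tilde\theta_m$ one at a time. The change in $\mathbf T^*$ at each replacement has the law of $X_{m,i+1}$. Thus $\|\mathbf T_1-\mathbf T^*(\theta)\|\le M\Delta_{i+1}$ except with probability at most $M\gamma_{i+1}$. Since $(\theta',\tilde\theta)$ has the same law as $(\theta,\tilde\theta)$, the same holds for $\|\mathbf T_2-\mathbf T^*(\theta')\|$.

Let $\mathcal G$ be the event that both bounds hold, that $\|\mathbf T^*(\theta)-\mathbf T^*(\theta')\|>\Delta_i/2$, and that the protocol succeeds at $\theta$. For small $\epsilon$,

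$$\Pr(\mathcal G)\ge\gamma_i-2M\gamma_{i+1}-o(1)\ge\gamma_i/3 .$$

On $\mathcal G$, inequality (17) gives $\|\mathbf T_1-\mathbf T_2\|\ge\Delta_i/4$.

*Step 4: Counting transcripts.* Fix $m\ne q$, and condition on the full transcript, $\theta_{-m}$, $\theta_q'$ and $\tilde\theta$. The extra samples depend on $\theta$ only through the transcript, so $\theta_m$ is still uniform on $E_m^r$. The vectors $\mathbf T_0$, $\mathbf T_1$ and $\mathbf T_2$ are now fixed.

Apply (14) to $\theta$ at $\mathbf T_1$, and to $\theta'$ at $\mathbf T_2$. On $\mathcal G$, the vector $G_m(\theta_m)$ is then within $C\Delta_{i+1}/\Delta_i\le C\delta^{1/r}$ of a fixed vector. By (14) and (15), $\nabla\phi_m(\mathbf T_0;\theta_m)$ is within $C\delta$ of a fixed vector. Hence (16) gives, for every $\Gamma>0$,

$$\Pr\big(\mathcal G,\ \mathbf d\in\mathcal E_m,\ |E_m^r|>\Gamma\delta^{\,n+1/r}\big)\le C/\Gamma .$$

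In the same way, Step 1 gives $\Pr(\text{success},\ |E_l^r|>\Gamma\delta^n)\le C/\Gamma$ for every $l$.

Choose $\Gamma$ to be a large constant. Since the sets $\mathcal E_m$ cover the sphere, with probability at least $\gamma_r/4$ we have

$$\prod_l|E_l^r|\le\Gamma^M\delta^{\,Mn+1/r}.$$

The product on the left is $|\Theta|$ times the probability of the observed transcript. There are therefore at least $c\,\delta^{-(Mn+1/r)}$ transcripts, and some transcript has at least $(M^2N+1/r)L-O(1)$ bits. ■

## References

[1] J. J. Escudero Garzás, M. Hong, A. Garcia, and A. García-Armada, "Interference pricing mechanism for downlink multicell coordinated beamforming," *IEEE Trans. Commun.*, vol. 62, no. 6, pp. 1871–1883, 2014.

[2] K. Mount and S. Reiter, "The informational size of message spaces," *J. Econ. Theory*, vol. 8, 1974.

[3] F. Sato, "On the informational size of message spaces for resource allocation processes in economies with public goods," *J. Econ. Theory*, vol. 24, 1981.

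[4] X. Calsamiglia, "Decentralized resource allocation and increasing returns," *J. Econ. Theory*, vol. 14, 1977.

[5] Y.-F. Liu, Y.-H. Dai, and Z.-Q. Luo, "Coordinated beamforming for MISO interference channel: Complexity analysis and efficient algorithms," *IEEE Trans. Signal Process.*, vol. 59, no. 3, 2011.

[6] J. Huang, R. A. Berry, and M. L. Honig, "Distributed interference compensation for wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 24, no. 5, 2006.

[7] W. Xu and X. Wang, "Pricing-based distributed downlink beamforming in multi-cell OFDMA networks," arXiv:1206.6682, 2012.

[8] R. Zhang and S. Cui, "Cooperative interference management with MISO beamforming," *IEEE Trans. Signal Process.*, vol. 58, no. 10, 2010.

[9] A. Tölli, H. Pennanen, and P. Komulainen, "Decentralized minimum power multi-cell beamforming with limited backhaul signaling," *IEEE Trans. Wireless Commun.*, vol. 10, no. 2, 2011.

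[10] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, vol. 27, no. 2, 1980.

[11] N. Nisan and I. Segal, "The communication requirements of efficient allocations and supporting prices," *J. Econ. Theory*, vol. 129, 2006.

[12] R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth, and Z. S. Wu, "Coordination complexity: Small information coordinating large populations," arXiv:1508.03735, 2015.

[13] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, vol. 3, no. 3, 1987.

[14] W. Yu and T. Lan, "Transmitter optimization for the multi-antenna downlink with per-antenna power constraints," *IEEE Trans. Signal Process.*, vol. 55, no. 6, 2007.

[15] L. Chen and S. You, "The weighted sum rate maximization in MIMO interference networks: The minimax Lagrangian duality and algorithm," arXiv:1309.4034, 2013.

[16] A. Khan, "The interference-conjugate transform: The tightest interference-linear surrogate for power control, scheduling and beamforming in wireless networks," arXiv:2610.37794, 2026.

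[17] C.-Y. Lin, V. Kostina, and B. Hassibi, "Differentially quantized gradient methods," *IEEE Trans. Inf. Theory*, vol. 68, no. 9, 2022.

[18] O. Shamir, N. Srebro, and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," in *Proc. ICML*, 2014.

[19] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, vol. 22, no. 1, 1993.
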